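\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Modes of the M/G/1-FIFO Waiting Time\\ with Log-Concave Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many peaks can the equilibrium M/G/1 waiting time density have, apart from the atom at $0$? For log-concave service densities the answer changes abruptly at load $\rho=\ln2$. If $\rho\leq\ln2$, there is exactly one peak. For each $\rho$ in $(\ln2,1)$, some log-concave service density produces infinitely many. For Uniform[$a,b$] service we obtain an exact criterion for a single peak, and show that the number of peaks is $C\ln\frac{1}{1-\rho}+O(1)$ as $\rho\rightarrow1$, where $C>0$ is determined by $a/b$.
\end{abstract}

Customers reach a single server in a Poisson stream of rate $\lambda$ and are served in order of arrival. Service times are independent, with bounded right-continuous density $\theta$, Laplace transform $\Theta$, tail $G(x)=\int_{x}^{\infty}\theta$ and mean $1/\mu$. The load $\rho=\lambda/\mu$ is less than $1$. By the Pollaczek--Khinchine formula \cite{STGH}, the equilibrium wait $W_{\text{que}}$ before service has an atom $1-\rho$ at $0$ and otherwise has density $f=\kappa\,v$, where $\kappa=\lambda(1-\rho)$ and
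\begin{equation}
v=G+\lambda\,G\ast v=\sum_{n\geq1}\lambda^{n-1}G^{\ast n}. \label{v}
\end{equation}
Here $\ast$ is convolution on $[0,\infty)$. The function $v$ is integrable and locally Lipschitz, with $v(0)=1$. Let $w$ be its right derivative. Differentiating either factor of $G\ast v$ gives
\begin{equation}
w+\theta=\lambda\,(G+G\ast w)=\lambda\,(v-\theta\ast v), \label{w}
\end{equation}
hence
\begin{equation}
(w+\theta)^{\prime}=\lambda\,(w-\theta-\theta\ast w),\qquad(w+\theta)(0)=\lambda. \label{dw}
\end{equation}
Thus $w$ is right-continuous and jumps only where $\theta$ does. Equation (\ref{dw}) holds from the right everywhere, and from both sides wherever $\theta$ is continuous.

Call each local maximum point of $f$ on $[0,\infty)$ a \emph{mode}, and let $N$ be the number of modes. Finch \cite{Fin} computed $f$ exactly for two uniform service laws and for deterministic service, all at load $2/3$, and located the maximum of $f$ in his first example. We ask whether other modes can exist. The uniform density is log-concave, and whenever $\theta$ is log-concave, so is every term of the series (\ref{v}). This says little about their sum.

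It turns out that $2/3$ lies just below a universal threshold. Over all log-concave $\theta$ with a given load,
\[
\sup N=\left\{
\begin{array}{lll}
1 & & \text{if }0<\rho\leq\ln2=0.693...\\
\infty & & \text{if }\ln2<\rho<1.
\end{array}
\right.
\]
Cases One and Two prove this. Cases Three and Four concern uniform service, for which we find when a second mode appears and how fast $N$ then grows.

Throughout, $a<b\leq\infty$ are the endpoints of the support of $\theta$. We use two standard facts. A log-concave density has nondecreasing hazard rate $\theta/G$, i.e., a log-concave tail \cite{BMP}; and convolution preserves log-concavity \cite{Pre}. Unless stated otherwise, time is scaled so that $\lambda=1$ and the mean service time is $\rho$. Put
\[
H(x)=\int_{0}^{x}e^{x-y}\theta(y)\,dy,
\]
which vanishes on $[0,a]$ and strictly increases afterward. Writing (\ref{dw}) as $(w+\theta)^{\prime}-(w+\theta)=-2\theta-\theta\ast w$ and integrating, we get
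\begin{equation}
w(x)=e^{x}-\theta(x)-2H(x)-(H\ast w)(x). \label{H}
\end{equation}
The coefficient $2$ here is the source of $\ln2$.

\section{Case One ($\rho\leq\ln2$)}

The number $\Theta(\lambda)$ is the probability that nobody arrives during a service. Jensen's inequality gives $\Theta(\lambda)>e^{-\rho}$.

\begin{theorem}
\label{one}Let $\theta$ be log-concave, $\rho<1$ and $\Theta(\lambda)\geq\frac{1}{2}$. Then, for some $m\geq0$, the density $f$ strictly increases on $[0,m]$ and strictly decreases on $[m,\infty)$. In particular, $N=1$ for every log-concave $\theta$ with $\rho\leq\ln2$.
\end{theorem}

Let $\theta$ be log-concave and define $m=\inf\{x\geq0:w(x)\leq0\}$. This is finite because $v$ is integrable. We have $w>0$ on $[0,m)$ and $w(m)\leq0$, so (\ref{w}) gives
\[
\theta(m)\geq G(m)+(G\ast w)(m)>0.
\]
Therefore $a\leq m<b$. Since the hazard rate is nondecreasing,
\begin{equation}
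\theta\geq G\quad\text{on }[m,\infty). \label{haz}
\end{equation}
Call $x>m$ a \emph{return point} if $w<0$ on $(m,x)$ and $w(x)\geq0$. If $w$ is negative just to the right of $m$ and there is no return point, then $w<0$ on $(m,\infty)$ by right-continuity.

\begin{lemma}
\label{cross}At a return point $x$, we have $(\theta\ast w)(x)\geq0$ and $(H\ast w)(x)>0$.
\end{lemma}

\begin{proof}
By (\ref{w}) and (\ref{haz}), $(G\ast w)(x)\geq0$. Put $s=x-m$. The integrand $G(t)w(x-t)$ is nonpositive for $0<t<s$ and negative for small $t$. It must therefore be positive somewhere in $(s,x)$, which forces $m>0$ and $G(s)>0$.

For $k=\theta$ or $k=H$, consider the identity
\[
G(s)\,(k\ast w)(x)-k(s)\,(G\ast w)(x)=\int_{0}^{x}\left[k(t)G(s)-k(s)G(t)\right]w(x-t)\,dt.
\]
The bracket is $\leq0$ for $t<s$ and $\geq0$ for $t>s$. For $k=\theta$ this is monotonicity of the hazard rate (the bracket vanishes if $t\geq b$). For $k=H$ it holds because $H$ is nondecreasing and $G$ is nonincreasing. The factor $w(x-t)$ has the same signs, so the integral is nonnegative. For $k=H$, the integrand is positive on the nonempty interval $\max\{a,s\}<t<x$.
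\end{proof}

Call $x\geq m$ \emph{steep} if $e^{y}\theta(y)$ is nonincreasing on $[x,\infty)$. If $x$ is not steep, then $x<b$, and log-concavity gives $\theta_{+}^{\prime}(x)+\theta(x)>0$. (The value $+\infty$ is possible at $x=a$.) When $x>a$, we also have $\theta_{-}^{\prime}(x)\geq\theta_{+}^{\prime}(x)$.

\begin{lemma}
\label{steep}At any load $\rho<1$, every return point is steep. If $m$ is not steep, then $w<0$ just to the right of $m$.
\end{lemma}

\begin{proof}
Suppose that a return point $x$ is not steep. Then $a<x<b$, so $w$ is continuous at $x$ and $w(x)=0$. By (\ref{dw}) and Lemma \ref{cross},
\[
w_{-}^{\prime}(x)=-\left[\theta_{-}^{\prime}(x)+\theta(x)\right]-(\theta\ast w)(x)<0.
\]
This makes $w$ positive just to the left of $x$, a contradiction.

The second assertion is clear if $w(m)<0$. If $w(m)=0$, the same formula with right derivatives gives $w_{+}^{\prime}(m)<0$, because $(\theta\ast w)(m)\geq0$.
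\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Rewrite (\ref{H}) as
\begin{equation}
w(x)=e^{x}\left[1-2\,\Theta(1)\right]+\left[2\int_{x}^{\infty}e^{x-y}\theta(y)\,dy-\theta(x)\right]-(H\ast w)(x). \label{three}
\end{equation}
The first bracket is nonpositive by hypothesis. The second is nonpositive at every steep $x$, since then $\theta(y)\leq e^{x-y}\theta(x)$ for $y\geq x$. At a return point, Lemmas \ref{cross} and \ref{steep} would thus give $w(x)<0$. Hence there is no return point.

It remains to show that $w$ is negative just to the right of $m$. By Lemma \ref{steep} and right-continuity, we need only exclude the possibility that $m$ is steep and $w(m)=0$. In that event all three terms of (\ref{three}) are nonpositive at $m$, so all three vanish. The third forces $m=a$, and the second then forces $\theta(y)=e^{a-y}$ for $y\geq a$. But this gives $\rho=a+1\geq1$.
\end{proof}

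As an illustration, the first example in \cite{Fin} has $\lambda=2$ and Uniform[$\frac{1}{12},\frac{7}{12}$] service. Here $\Theta(2)=e^{-1/6}-e^{-7/6}=0.535...$, so the maximum found there at $0.17405980...$ is the only mode.

\section{Case Two ($\ln2<\rho<1$)}

Above the threshold, any smooth profile occurs on a suitable interval, provided that its amplitude is small.

\begin{theorem}
\label{two}Fix $\lambda>0$ and $\ln2<\rho<1$. There exist a compact interval $J\subset(0,\infty)$ of positive length and a constant $c>0$ with the following property. For every $\varphi\in C^{\infty}(\mathbb{R})$ and all sufficiently small $\delta\geq0$, some log-concave service density with load $\rho$ gives
\[
f=c+\delta\,\varphi\quad\text{on }J.
\]
In particular, $f$ can have infinitely many strict local maxima. If log-concavity is weakened to a nondecreasing hazard rate, the same conclusions hold for every $0<\rho<1$.
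\end{theorem}

Suppose that $a>0$. Then (\ref{H}) gives $w(x)=e^{x}$ on $[0,a)$. Substituting this back into (\ref{H}) yields
\begin{equation}
w(x)=e^{x}-\theta(x)-2H(x)-K(x)\quad\text{for }0\leq x\leq2a, \label{early}
\end{equation}
where $K(x)=\int_{0}^{x}e^{x-y}H(y)\,dy$. With $D=d/dx$, we have $(D-1)H=\theta$ and $(D-1)K=H$. Consequently
\begin{equation}
(D-1)^{2}w=-\theta^{\prime\prime} \label{lin}
\end{equation}
on any subinterval of $(0,2a)$ where $\theta$ is smooth. So if $w$ and $w_{+}^{\prime}$ both vanish at the start of a linear piece of $\theta$, then $f$ is constant along that piece, as far as $2a$. We first arrange this and then perturb.

\begin{proof}[Proof of Theorem \ref{two}]
\emph{A flat piece.} For $\beta\geq1$, define $\tau$, $A$ and $a$ by
\[
\tau=\frac{2\ln\beta}{\beta+1},\qquad A=\frac{\beta}{1-\frac{1}{2}e^{-\beta\tau}},\qquad e^{a}=\frac{A\,(2+\tau)}{\beta+1}.
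\]
We claim that $a>\tau$. Put $u=1/\beta$. Then $e^{-\beta\tau}=e^{\tau}u^{2}\geq u^{2}$, and $(1+u)(1-u^{2}/2)\leq4/3$ on $[0,1]$. Thus $e^{a}\geq\frac{3}{4}(2+\tau)$. Also $0\leq\tau\leq2/3$, because $\ln\beta\leq\ln3+\beta/3-1$. On this range $\frac{3}{4}(2+\tau)>e^{\tau}$, by convexity and inspection of the endpoints. The claim follows.

Let $\theta$ be an exponential arc continued by its tangent line:
\[
\theta(a+t)=\left\{
\begin{array}{lll}
A\,e^{-\beta t} & & \text{if }0\leq t\leq\tau\\
A\,e^{-\beta\tau}\left[1-\beta(t-\tau)\right] & & \text{if }\tau\leq t\leq\tau+1/\beta\\
0 & & \text{otherwise.}
\end{array}
\right.
\]
This function is log-concave, and the choice of $A$ gives it mass $1$. For $0\leq t\leq\tau$, formula (\ref{early}) becomes
\[
e^{-t}w(a+t)=e^{a}-\frac{A\,(2+t)}{\beta+1}+\frac{A}{(\beta+1)^{2}}\left[1-\beta^{2}e^{-(\beta+1)t}\right].
\]
Since $e^{(\beta+1)\tau}=\beta^{2}$, the right-hand side and its derivative vanish at $t=\tau$. The tangent line has the same value and slope as the arc, so $w(a+\tau)=w_{+}^{\prime}(a+\tau)=0$. By (\ref{lin}), $f$ equals a constant $c>0$ on the nonempty interval
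\[
I=\left(a+\tau,\ \min\{2a,\ a+\tau+1/\beta\}\right).
\]

The mean of $\theta$ is continuous in $\beta$. At $\beta=1$ the density is a triangle on $[\ln2,1+\ln2]$, with mean $\ln2+\frac{1}{3}>1$. As $\beta\rightarrow\infty$, we have $\tau\rightarrow0$ and $a\rightarrow\ln2$, so the support shrinks to the point $\ln2$. Every load in $(\ln2,1)$ is therefore attained.

\emph{The perturbation.} Fix a compact interval $J\subset I$ of positive length. Choose $\eta\in C_{c}^{\infty}(I)$ with $\kappa\,\eta^{\prime\prime\prime}=\varphi$ on $J$, and replace $\theta$ by
\[
\theta-\delta\,(D-1)^{2}\eta^{\prime\prime}.
\]
The added term is the second derivative of a compactly supported function, so mass and mean are unchanged. On the support of $\eta$, the density $\theta$ is bounded away from $0$ and $(\ln\theta)^{\prime\prime}\leq-\beta^{2}$. The new density is hence log-concave for small $\delta$.

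The functions $H$ and $K$ change by $-\delta(D-1)\eta^{\prime\prime}$ and $-\delta\,\eta^{\prime\prime}$ respectively. By (\ref{early}), $w$ changes on $[0,2a]$ by
\[
\delta\left[(D-1)^{2}+2(D-1)+1\right]\eta^{\prime\prime}=\delta\,\eta^{\prime\prime\prime\prime}.
\]
So $f$ changes there by $\delta\kappa\,\eta^{\prime\prime\prime}$, as required. For infinitely many strict maxima, take $\varphi(x)=\exp(-(x-\xi)^{-2})\sin(1/(x-\xi))$ with $\xi$ interior to $J$.

\emph{Nondecreasing hazard rate.} Given $0<\rho<1$, pick $a>0$ with $0<\rho-a<1/6$, and a small $\tau\in(0,a)$. Put $\theta(a+t)=e^{a}(1-t)$ for $0\leq t<\tau$. Spread the remaining mass uniformly over $[a+\tau,a+\tau+d)$, with $d$ chosen to make the mean $\rho$. As $\tau\rightarrow0$, we have $d\rightarrow2(\rho-a)<1/3$.

On the linear piece, the hazard rate $h$ starts at $e^{a}\in(1,3)$ and satisfies $h^{\prime}=h\,(h-1/(1-t))$. For small $\tau$, then, $h^{\prime}>0$ and $h<3$ on this piece. Afterward $h$ jumps to $1/d>3$ and keeps increasing. Formula (\ref{early}) gives $w(a)=w_{+}^{\prime}(a)=0$, so $f$ is constant on $I=(a,a+\tau)$. The same perturbation applies. It leaves $h$ unchanged outside $I$ and preserves $h^{\prime}>0$ on $I$ when $\delta$ is small.
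\end{proof}

\section{Case Three ($\theta$ uniform)}

For the M/U/1 queue, a single slope decides whether $N=1$.

\begin{theorem}
\label{unif}Let service be Uniform[$a,b$], where $0\leq a<b$, and let $\rho<1$. The first mode is the unique global maximum point of $f$. There is a critical load $\rho_{c}\in(\ln2,1)$, depending only on $a/b$, such that
\[
N=1\quad\Longleftrightarrow\quad f^{\prime}(b^{+})\leq0\quad\Longleftrightarrow\quad\rho\leq\rho_{c}.
\]
If $b\leq2a$, these conditions are equivalent to $e^{-\lambda a}+\Theta(\lambda)\geq1$.
\end{theorem}

\begin{proof}
No point of $[m,b)$ is steep, so Lemma \ref{steep} gives $w<0$ on $(m,b)$. For $x\geq b$, equation (\ref{v}) gives $v(x)\leq\rho\max_{[0,x]}v$. Hence $m$ is the unique global maximum point.

If $w(b)>0$, then $v$ rises just after $b$. Being integrable, it later falls below $v(b)$, and so $N\geq2$.

Suppose instead that $w(b)\leq0$. For $x\geq b$, equation (\ref{w}) reads
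\begin{equation}
w(x)=q(x)+\int_{b}^{x}G(x-y)w(y)\,dy,\qquad q(x)=\int_{0}^{b}G(x-y)w(y)\,dy. \label{q}
\end{equation}
Here $q(b)=w(b)\leq0$ and $q=0$ on $[2b,\infty)$. We claim that $q(x)<0$ for $b<x<2b$. If $x\geq b+m$, only points $y>m$ contribute to $q(x)$, and the claim is clear. If $x<b+m$, then $G(b-m)$ and $G(x-m)$ are positive, and
\begin{align*}
&G(b-m)q(x)-G(x-m)q(b)\\
&\qquad=\int_{0}^{b}\left[G(b-m)G(x-y)-G(x-m)G(b-y)\right]w(y)\,dy.
\end{align*}
By log-concavity of $G$, the bracket is $\leq0$ for $y<m$ and $\geq0$ for $y>m$. It is negative for $y<x-b$. The integral is thus negative, which proves the claim.

Iterating (\ref{q}) shows that $w\leq q\leq0$ on $[b,\infty)$. In particular $w<0$ on $(b,2b)$. A first zero $x\geq2b$ would satisfy $w(x)=(G\ast w)(x)<0$, which is absurd. Hence $N=1$.

Now fix $a$, $b$ and let $\lambda$ vary. For $n\geq2$, the derivative of $G^{\ast n}$ is $G^{\ast(n-1)}-\theta\ast G^{\ast(n-1)}$, which is continuous and at most $x^{n-2}/(n-2)!$ in absolute value. We may therefore differentiate (\ref{v}) termwise:
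\[
w(b)=\sum_{n\geq2}c_{n}\lambda^{n-1},\qquad c_{n}=(G^{\ast n})^{\prime}(b).
\]
Each such $G^{\ast n}$ is log-concave, zero at $0$ and positive at $b$. If $c_{n}\geq0$, then $G^{\ast n}$ is nondecreasing on $[0,b]$, whence
\[
c_{n+1}=\int_{0}^{b}G(b-y)\,(G^{\ast n})^{\prime}(y)\,dy>0.
\]
So either every $c_{n}$ is negative, or $\lambda^{1-k}w(b)$ strictly increases with $\lambda$, where $k$ is the first index with $c_{k}\geq0$. In both cases, the loads with $w(b)\leq0$ form a relatively closed initial segment of $(0,1)$. By scaling, this segment depends only on $a/b$. It extends beyond $\ln2$, by Theorem \ref{one} and the strict inequality $\Theta(\lambda)>e^{-\rho}$. It stops short of $1$ by Theorem \ref{count} below, whose proof does not use the present theorem.

Finally, let $b\leq2a$ and $\lambda=1$. Then $H(b)=e^{b}\Theta(1)$ and $K(b)=e^{b}(e^{-a}-\Theta(1))$, so (\ref{early}) gives $w(b)=e^{b}(1-e^{-a}-\Theta(1))$.
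\end{proof}

Here are some values. If $b\leq2a$, the criterion forces $\lambda a\leq\ln2$, so $\rho_{c}\rightarrow\ln2$ as $a/b\rightarrow1$. The constant $\ln2$ is thus already sharp among uniform laws. If $b=2a$, the criterion reduces to $\lambda a\,e^{\lambda a}\leq1$, giving $\rho_{c}=0.8507...$.

If $a=0$, scale so that $b=1$ and $\lambda=2\rho$, and put $\Omega=\sqrt{\rho(2-\rho)}$. On $[0,1]$ we have \cite{Fin}
\[
v(x)=e^{\rho x}\left[\cos(\Omega x)-\frac{1-\rho}{\Omega}\sin(\Omega x)\right].
\]
Since $w$ jumps upward by $1$ at $b$, the criterion is
\[
e^{-\rho}+(2\rho-1)\cos\Omega\leq\rho\,(3-2\rho)\,\frac{\sin\Omega}{\Omega},
\]
giving $\rho_{c}=0.954...$.

\section{Case Four ($\theta$ uniform, $\rho\rightarrow1$)}

\begin{theorem}
\label{count}Let service be Uniform[$a,b$], where $0\leq a<b$ are fixed, and put $\varepsilon=(b-a)/(b+a)$. Among the nonzero roots of
\begin{equation}
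e^{z}\,\frac{\sinh(\varepsilon z)}{\varepsilon z}=1+z, \label{char}
\end{equation}
exactly two have least real part. They are simple and have the form $\alpha\pm i\omega$ with $\alpha,\omega>0$. Moreover,
\[
N=\frac{\omega}{2\pi\alpha}\ln\frac{1}{1-\rho}+O(1)\qquad\text{as }\rho\rightarrow1^{-}.
\]
\end{theorem}

In this section we scale so that $\mu=1$. Then $\lambda=\rho$, $a=1-\varepsilon$, $b=1+\varepsilon$, and $G$ is a probability density with entire transform $\hat{G}(s)=(1-\Theta(s))/s$. The left-hand side of (\ref{char}) is $\Theta(-z)$.

\begin{proof}
\emph{A root exists.} A nonzero root satisfies $\int_{0}^{b}e^{zt}G(t)\,dt=1$, so it is nonreal and has positive real part. Since $\hat{G}(-z)=O(1/|z|)$ when $\operatorname{Re}z$ is bounded above, only finitely many roots lie to the left of any vertical line.

Write $\Theta(-z)=e^{(1+\varepsilon)z}Q(z)$, where $Q(z)=\int_{0}^{1}e^{-2\varepsilon zt}dt$. If $2\varepsilon z=p+ir$ with $p,r>0$, then $|Q|<1$ and
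\[
-\operatorname{Im}Q=\frac{r-e^{-p}(p\sin r+r\cos r)}{p^{2}+r^{2}}>0.
\]
With principal logarithms, the function
\[
\Lambda(z)=(1+\varepsilon)z+\operatorname{Log}Q(z)-\operatorname{Log}(1+z)
\]
is therefore continuous on the rectangle $\frac{1}{2}\leq\operatorname{Re}z\leq3.8$, $\pi\leq\operatorname{Im}z\leq\frac{7\pi}{2}$.

On the bottom edge, $\operatorname{Im}\Lambda<(1+\varepsilon)\pi\leq2\pi$. On the top edge, $\operatorname{Im}\Lambda>\frac{7\pi}{2}-\pi-\frac{\pi}{2}=2\pi$. On the left edge, $\operatorname{Re}\Lambda<1-\ln\pi<0$. On the right edge, $|\sinh(\varepsilon z)|\geq3.8\,\varepsilon$ gives
\[
e^{\operatorname{Re}\Lambda}\geq\frac{3.8\,e^{3.8}}{|z|\,|1+z|}>\frac{169}{145}>1.
\]
By the Poincar\'{e}--Miranda theorem \cite{Kul}, $\Lambda=2\pi i$ somewhere in the rectangle, and this point solves (\ref{char}). So the least real part $\alpha$ of a nonzero root exists, and $0<\alpha\leq3.8$.

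\emph{The leading pair is unique and simple.} Let $z_{0}=\alpha+iy_{0}$ be any root with $y_{0}>0$. For $z=\alpha+iy$, put $X=\varepsilon\alpha$, $Y=\varepsilon y$ and
\[
M(y)=\left|\frac{\Theta(-z)}{1+z}\right|^{2}=\frac{e^{2\alpha}}{|1+z|^{2}}\cdot\frac{\sinh^{2}X+\sin^{2}Y}{X^{2}+Y^{2}}.
\]
It suffices to show that $M^{\prime}<0$ on $(0,y_{0}]$, because $M=1$ at every root on this line and $M^{\prime}=0$ at a multiple root.

The first factor of $M$ decreases. The derivative of the second has the sign of
\[
\left(X^{2}\sin2Y-2Y\sinh^{2}X\right)+2Y\sin Y\,(Y\cos Y-\sin Y),
\]
which is negative for $0<Y\leq\pi$.

Suppose next that $Y>\pi$ and $y\leq y_{0}$. Then $\pi<|1+z_{0}|=|\Theta(-z_{0})|\leq e^{2\alpha}$, so $\frac{1}{2}<\alpha\leq3.8$. On this range $e^{\alpha}<4\pi\alpha$, by convexity. We also have
\[
\sinh^{2}X+\sin^{2}Y=\sinh^{2}X\cos^{2}Y+\cosh^{2}X\sin^{2}Y\geq X\cosh X\,|\sin2Y|
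\]
and, by (\ref{char}),
\[
|z|\,|1+z|\leq|z_{0}|\,|1+z_{0}|\leq\frac{e^{\alpha}\cosh X}{\varepsilon}.
\]
These bounds and the arithmetic--geometric mean inequality give
\[
\frac{M^{\prime}}{M}=\frac{\varepsilon\sin2Y}{\sinh^{2}X+\sin^{2}Y}-\frac{2y}{|z|^{2}}-\frac{2y}{|1+z|^{2}}\leq\frac{1}{\cosh X}\left(\frac{1}{\alpha}-\frac{4\pi}{e^{\alpha}}\right)<0.
\]

\emph{An expansion of $w$.} Put $\Delta_{\rho}=1-\rho\,\hat{G}$. Choose $\nu>\alpha$ so that the only zeros of $\Delta_{1}$ in $\operatorname{Re}s\geq-\nu$ are $0$ and $-\alpha\pm i\omega$. All three are simple, since $\Delta_{1}^{\prime}(0)=\int tG(t)\,dt>0$. Recall that $\hat{G}=O(1/|s|)$ in this half-plane.

For $\rho$ near $1$, Rouch\'{e}'s theorem and the implicit function theorem show that $\Delta_{\rho}$ has exactly three zeros there, namely $-\gamma$ and $-\alpha_{\rho}\pm i\omega_{\rho}$. They are simple and analytic in $\rho$, and
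\[
\gamma\sim\frac{1-\rho}{\Delta_{1}^{\prime}(0)},\qquad\alpha_{\rho}=\alpha+O(1-\rho),\qquad\omega_{\rho}=\omega+O(1-\rho).
\]
Further, $|\Delta_{\rho}|$ is uniformly bounded away from $0$ on $\operatorname{Re}s=-\nu$.

For $x>4b$, the first four terms of (\ref{v}) vanish. The sum of the others has transform $\rho^{4}\hat{G}^{5}/\Delta_{\rho}=O(|s|^{-5})$. We may move its inversion contour to $\operatorname{Re}s=-\nu$ and differentiate three times in $x$. A zero $s$ contributes $e^{sx}/(\rho\,\Delta_{\rho}^{\prime}(s))$ to $v(x)$, and $\Delta_{\rho}^{\prime}(-\gamma)>0$. Consequently
\[
U(x):=C_{\rho}\,e^{\alpha_{\rho}x}w(x)=\cos(\omega_{\rho}x+\phi_{\rho})-E(x)+R(x),
\]
\[
E(x)=B_{\rho}\,(1-\rho)\,e^{(\alpha_{\rho}-\gamma)x}.
\]
Here $B_{\rho}$ and $C_{\rho}$ have positive finite limits as $\rho\rightarrow1$. The functions $R$, $R^{\prime}$, $R^{\prime\prime}$ are $O(e^{-(\nu-\alpha_{\rho})x})$, uniformly for $\rho$ near $1$.

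\emph{Counting.} Fix a small $\delta>0$, and then $x_{0}>4b$ such that $|R|,|R^{\prime}|\leq\delta$ on $[x_{0},\infty)$ for all $\rho$ near $1$. Define $x_{1}$, $x_{2}$ by $E(x_{1})=\delta$ and $E(x_{2})=2$. Then
\[
x_{1}=\frac{1}{\alpha}\ln\frac{1}{1-\rho}+O(1),\qquad x_{2}-x_{1}=O(1).
\]

On $[x_{0},x_{1}]$, the function $U$ is within $O(\delta)$ of the cosine in $C^{1}$ norm. Its zeros are therefore simple, with exactly one between consecutive extrema of the cosine. Every second zero is a mode. This interval supplies $\omega_{\rho}x_{1}/(2\pi)+O(1)$ modes, which is the asserted number. It remains to show that the other intervals supply $O(1)$.

On $[x_{2},\infty)$ we have $U<0$, so there are no modes.

On $[x_{1},x_{2}]$ we have $E\geq\delta$, while $R$ and $R^{\prime\prime}$ tend uniformly to $0$ as $\rho\rightarrow1$. Hence $U^{\prime\prime}+\omega_{\rho}^{2}U<0$ there for $\rho$ near $1$. On a subinterval shorter than $\pi/\omega_{\rho}$, take a positive solution of $S^{\prime\prime}+\omega_{\rho}^{2}S=0$. Then $S^{2}(U/S)^{\prime}$ strictly decreases, so $U$ has at most two zeros in the subinterval. Thus $[x_{1},x_{2}]$ supplies $O(1)$ modes.

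For $[0,x_{0}]$, expand $\hat{G}^{n}$ by the multinomial theorem and invert:
\[
v(x)=\sum_{n\geq1}\rho^{n-1}\sum_{j+k\leq n}\frac{(-1)^{j}\,n!}{j!\,k!\,(n-j-k)!}\,\frac{(x-ja-kb)_{+}^{n+j+k-1}}{(b-a)^{j+k}\,(n+j+k-1)!}.
\]
The points $ja+kb$ cut $[0,x_{0}]$ into finitely many intervals. On any one of them, the $n$th inner sum is a polynomial in $x$, bounded on each complex disk by $C^{n}/(n-1)!$ for some $C$. So $w$ agrees there with an entire function of $(x,\rho)$. By Theorem \ref{one}, this function is not identically zero.

Divide it by the largest possible power of $1-\rho$. The quotient at $\rho=1$ is a nonzero entire function of $x$. By Hurwitz's theorem, the number of zeros of $w$ in the interval stays bounded as $\rho\rightarrow1^{-}$. Every mode in $[0,x_{0}]$ is such a zero or an endpoint of one of the intervals.
\end{proof}

For $a=0$, numerically $\alpha+i\omega\approx1.9193+4.1834\,i$, so the coefficient $\omega/(2\pi\alpha)$ is about $0.347$.

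\section{Notes}

The earlier shape theorems known to me concern service laws at least as variable as the exponential. Keilson \cite{Kei} showed that a completely monotone service density gives a completely monotone $f$. Szekli \cite{Sze} gave conditions under which the waiting time distribution is concave. Shanthikumar \cite{Sha} proved that the M/G/1 wait has decreasing hazard rate whenever service has increasing mean residual life. Parallel results for renewal densities are due to de Bruijn and Erd\H{o}s \cite{BE}, Brown \cite{Bro}, and Hansen and Frenk \cite{HF}.

In the queueing theorems just cited, $f$ decreases and the load plays no role. They do not cover uniform service, nor any law with $a>0$, for which $f$ begins by increasing. I have not found a threshold for unimodality, or a count of modes, in the literature.

Several tools are borrowed. The sign comparisons in Lemma \ref{cross} and Theorem \ref{unif} are instances of variation diminishing \cite{Kar}. For $k=\theta$, the identity in Lemma \ref{cross} is a relative of one that Yu \cite{Yu} traces to Kaluza. Yu likewise applies it at the first point where a derivative ceases to be negative. Expanding a waiting time law over characteristic roots is also standard \cite{CGA,Wen}. Theorem \ref{count} requires in addition that a single complex pair dominate for every $a/b$, and that the estimates be uniform in $\rho$.

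Two questions about M/U/1 are left open. Is $\rho_{c}$ a decreasing function of $a/b$? Is $N$ a nondecreasing function of $\rho$? Theorem \ref{unif} shows only that $N$ never returns to $1$.

\section{Addendum}

Deterministic service has no density, but it can be treated directly from (\ref{v}). Take $\lambda=1$ and service time $a=\rho$. Then $v(x)=e^{x}$ on $[0,a)$, there is a downward jump of size $1$ at $a$, and $w(x)=v(x)-v(x-a)$ afterward. Hence
\[
w(x)=e^{x-a}\left[e^{a}-2-(x-a)\right]\quad(a\leq x<2a),\qquad w(x)=\int_{x-a}^{x}w(y)\,dy\quad(x\geq2a).
\]
So the M/D/1 density decreases on all of $[a,\infty)$ if and only if $\rho\leq\ln2$. Together with Theorem \ref{one}, this shows that all three densities plotted in \cite{Fin} have a single peak on the whole half-line.

There is also a consequence for the number $L_{\text{sys}}$ of customers in the system. Put $p_{\ell}=\mathbb{P}\{L_{\text{sys}}=\ell\}$ and $\lambda=1$. The Pollaczek--Khinchine generating function \cite{STGH} can be written as $(1-\rho)\left[1+z\,\hat{v}(1-z)\right]$, where $\hat{v}$ is the Laplace transform of $v$. For service with a bounded density, it follows that
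\[
\frac{p_{1}}{p_{0}}=\frac{1}{\Theta(1)}-1,\qquad p_{\ell+1}-p_{\ell}=\frac{1-\rho}{\ell!}\,d_{\ell},\qquad d_{\ell}=\int_{0}^{\infty}e^{-x}x^{\ell}w(x)\,dx.
\]
The condition $\Theta(\lambda)\geq\frac{1}{2}$ thus says exactly that $p_{1}\leq p_{0}$, i.e., $d_{0}\leq0$. In the setting of Theorem \ref{one}, we have $(x-m)w(x)<0$ for $x\neq m$, so $d_{\ell+1}<m\,d_{\ell}$. Therefore, for log-concave service, the single inequality $p_{0}\geq p_{1}$ implies
\[
p_{1}>p_{2}>p_{3}>\cdots.
\]

\end{document}
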